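# A (1/2 − ε)-Approximation for Rational Optimization under Totally Unimodular Packing Constraints and Any Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

---

We study the maximization of a linear ratio, or a sum of a fixed number of linear ratios, over $\{0,1\}$ variables. The constraints are a packing system with a totally unimodular (TU) $\{0,1\}$ matrix and a fixed number $k$ of budgets, and all data are nonnegative. We give a deterministic polynomial time $(1/2-\epsilon)$-approximation. The previous guarantee for general TU packing systems was $1/(k+1)-\epsilon$, even for a linear objective. Under the Small Set Expansion Hypothesis and P ≠ NP, the factor $1/2$ is optimal as soon as there is one budget or a second ratio. For network matrices we obtain a polynomial time approximation scheme (PTAS). Both algorithms rest on a rounding theorem for the LP relaxation, and both apply to assortment optimization under mixtures of a fixed number of multinomial logit (MNL) models.

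## 1. Introduction

This paper is about the problem

$$
\begin{aligned}
\text{maximize}\quad & f(\mathbf x)=\sum_{i=1}^g\frac{a_{i0}+\mathbf a_i^T\mathbf x}{c_{i0}+\mathbf c_i^T\mathbf x}\\
\text{subject to}\quad & \mathbf A\mathbf x\le \mathbf b\\
& \boldsymbol\alpha_j^T\mathbf x\le\gamma_j,\quad j=1,\dots,k\\
& \mathbf x\in\{0,1\}^n .
\end{aligned}\tag{1}
$$

Throughout, $\mathbf A\in\{0,1\}^{m\times n}$ is TU, $\mathbf b\in\mathbb Z_+^m$, all other data are nonnegative rationals, and $c_{i0}>0$. (For $g=1$, negative entries of $\mathbf a_1$ are harmless, because those variables can be fixed to zero.) We write
$$\mathcal Q=\{\mathbf x\in[0,1]^n\mid \mathbf A\mathbf x\le\mathbf b\}.$$

Avadhanula et al. (2016) show that an LP relaxation solves (1) exactly when $g=1$ and $k=0$. For $g=k=1$ they give a PTAS, provided that $d(\mathcal Q)$ is bounded by a constant. Here $d(\mathcal Q)$ is the largest number of coordinates in which two adjacent extreme points of $\mathcal Q$ differ. Approximation schemes with budgets are also known for matchings and matroid intersection: Berger et al. (2011) treat one budget, and Chekuri et al. (2011) and Grandoni et al. (2014) treat several. Aprile et al. (2025) solve certain integer programs with a few non-TU rows exactly, but they need bounded subdeterminants, which general budgets do not have.

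For an arbitrary TU packing system, the best guarantee we know of comes from the Lagrangian method of Kulik et al. (2021). It gives $1/(k+1)-\epsilon$ for a linear objective. The parametric approach of Megiddo (1979) and Hashizume et al. (1987) carries this over to one ratio. Doron-Arad and Shachnai (2023) show that $1/2$ is optimal for one budget under the Small Set Expansion Hypothesis (SSEH). These results leave open whether every further budget, or every further ratio, must cost a further loss.

**Our Contributions.** We show that there is no further loss.

**THEOREM 1.** *Fix $g\ge1$, $k\ge0$ and $\epsilon>0$, and let $f^*$ be the optimal value of (1). A deterministic polynomial time algorithm finds a feasible solution of value at least*

*(a) $(1/2-\epsilon)f^*$, for every TU matrix $\mathbf A\in\{0,1\}^{m\times n}$;*

*(b) $(1-\epsilon)f^*$, if in addition $\mathbf A$ is a network matrix;*

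*(c) $(1-\epsilon)f^*$, if instead $d(\mathcal Q)\le\ell$ for a fixed $\ell$.*

Part (a) is the main result. It matches the known factor when $g=k=1$ and improves on it when $k\ge2$ or $g\ge2$. Under SSEH and P ≠ NP it is optimal whenever $g+k\ge2$ (Proposition 1), that is, in every case other than the one that Avadhanula et al. (2016) solve exactly. Part (b) needs no bound on $d(\mathcal Q)$. Part (c) is a routine extension of their PTAS, included so that Theorem 1 contains it. The exponent of the running time is polynomial in $g+k$ and $1/\epsilon$ (and $\ell$ in part (c)). It is large, and we make no claim of practical efficiency.

Parts (a) and (b) follow from a rounding theorem. With respect to any fixed number of nonnegative linear functions with small coefficients, every point of $\mathcal Q$ is close to the sum of two integral points of $\mathcal Q$. For a network matrix, one integral point suffices.

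**Notation.** Vectors and matrices are in bold, and $\mathbf 1_S$ is the indicator vector of $S$. The columns of $\mathbf A$ are called *items* and form the set $N$. The rows form the set $R$. We identify a row $r$ with the set of items on which it has a one. For weights $\omega_e$ we write $\omega(S)=\sum_{e\in S}\omega_e$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

**Outline.** Section 2 derives the rounding theorem from a colouring property of TU matrices, which Section 3 proves. Section 4 gives the algorithm and the lower bound. Section 5 describes applications.

## 2. Rational Optimization: LP Relaxation

We first remove the ratios by guessing their denominators, as is usual for mixtures of MNL models (see Désir et al. 2022). Put $d=g+k+1$ and consider the linear problem

$$
\max\{\mathbf p^T\mathbf x\mid \mathbf x\in\mathcal Q\cap\{0,1\}^n,\ \ \boldsymbol\beta_j^T\mathbf x\le\gamma_j,\ j=1,\dots,d-1\}\tag{2}
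$$

with nonnegative data.

**LEMMA 1.** *For fixed $g$, a $\rho/(1+\epsilon)$-approximation for (1) can be obtained from $\rho$-approximate solutions of polynomially many instances of (2) with the same $\mathcal Q$.*

**PROOF.** Let $\mathbf x^*$ be optimal for (1). For each $i$, try all values $\lambda_i=c_{i0}(1+\epsilon)^t$, $t=0,1,\dots$, up to the first that exceeds $c_{i0}+\mathbf c_i^T\mathbf 1_N$. Set $\mathbf p=\sum_i\mathbf a_i/\lambda_i$, and add the $g$ budgets $\mathbf c_i^T\mathbf x\le\lambda_i-c_{i0}$ to those of (1).

For one of these choices, each $\lambda_i$ is between $1$ and $1+\epsilon$ times the $i$th denominator at $\mathbf x^*$. Then $\mathbf x^*$ is feasible for (2), and a $\rho$-approximate solution $\mathbf x$ satisfies
$$
f(\mathbf x)\ge\sum_i\frac{a_{i0}}{\lambda_i}+\mathbf p^T\mathbf x\ge\rho\Big(\sum_i\frac{a_{i0}}{\lambda_i}+\mathbf p^T\mathbf x^*\Big)\ge\frac{\rho f^*}{1+\epsilon}.\qquad\square
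$$

### 2.1. Tightness up to a Factor of Two

The LP relaxation of (2) optimizes over $\mathcal Q$ and the budgets. To round its solution, we must control $d$ linear functions at once.

**THEOREM 2.** *For every integer $d\ge1$ and $\epsilon\in(0,1/4]$ there is $\delta(d,\epsilon)\ge(\epsilon/d)^{O(1)}$ with the following property. Let $\mathbf W\in\mathbb Q_+^{d\times n}$ have columns of norm at most $\delta(d,\epsilon)$, and let $\mathbf x\in\mathcal Q$ be rational with $\|\mathbf W\mathbf x\|\le1$. In polynomial time one can find $\mathbf y^1,\mathbf y^2\in\mathcal Q\cap\{0,1\}^n$ with disjoint supports such that*
$$\|\mathbf W(\mathbf y^1+\mathbf y^2)-\mathbf W\mathbf x\|\le5\epsilon .$$
*If $\mathbf A$ is a network matrix, one can take $\mathbf y^2=\mathbf 0$.*

Integrality of $\mathcal Q$ alone does not imply this. Take the stable set polytope of a complete multipartite graph with $d$ classes of equal large size. Let $\mathbf x$ have all entries $1/d$, and let $\mathbf W$ record the fraction chosen from each class. A stable set meets only one class, so fewer than $d$ integral points leave an error of at least $1/d$. For $d=2$ the polytope has a TU description, so two points are needed in Theorem 2.

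We prove Theorem 2 through a statement about parities. Fix $\eta\in(0,1]$, an integer $K\ge1$ and item weights $\omega_e\ge0$. Call a row *short* if it contains at most $K$ items. A *split* of $O\subseteq N$ is a partition of $O$ into a set $D$ and *blocks* $O_1,\dots,O_q$, each block of weight at most $\eta$, such that

$$
\big|\{i: |r\cap O_i|\text{ is odd}\}\big|-|r\cap D|\le1\qquad\text{for every short row } r. \tag{3}
$$

The *cost* of the split is $\omega(D)$. The left side of (3) has the parity of $|r\cap O|$, so it is at most zero when $|r\cap O|$ is even. Three properties follow directly.

- **(S1)** Merging two blocks preserves (3).
- **(S2)** Putting an item into $D$, whether from a block or from outside $O$, preserves (3).
- **(S3)** If $O'$ and $O''$ are disjoint and no row meets both in an odd number of items, then splits of $O'$ and $O''$ combine to a split of $O'\cup O''$.

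**THEOREM 3.** *Suppose that $\omega(N)\le1$ and that every item has weight at most $\delta=\eta^6/(6400K)$. Then the items can be coloured with two colours so that every monochromatic set has a split of cost at most $\eta$. The colouring, and the split of any given monochromatic set, can be found in polynomial time. If $\mathbf A$ is a network matrix, one colour suffices.*

### 2.2. Proof of Theorem 2

Set
$$
\Omega=\frac{d+1}{\epsilon},\qquad \eta=\frac{\epsilon}{2(d+1)\Omega},\qquad K=\Big\lceil\frac{3\Omega}{\eta}\Big\rceil,\qquad \delta(d,\epsilon)=\frac{\eta^6}{6400K}.
$$

*Step 1: reducing the support.* Call $S\subseteq N$ a packing if $\mathbf 1_S\in\mathcal Q$. Subsets of packings are packings. Since $\mathcal Q$ is integral, we can write $\mathbf x$ in polynomial time as a convex combination of packings.

Cut each packing $S$ greedily into sets $S'$ with $\|\mathbf W\mathbf 1_{S'}\|\le1/\epsilon$. All but the last have $\|\mathbf W\mathbf 1_{S'}\|>1/(2\epsilon)$, so there are at most $1+2\epsilon\|\mathbf W\mathbf 1_S\|$ of them. Hence $\mathbf x$ is a nonnegative combination of these smaller packings, with coefficients summing to at most $1+2\epsilon$. The following system over the smaller packings is therefore feasible:
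$$
\sum_S\mu_S\mathbf W\mathbf 1_S=(1-3\epsilon)\mathbf W\mathbf x,\qquad\sum_S\mu_S\le1-\epsilon,\qquad\boldsymbol\mu\ge\mathbf 0 .
$$

Take a basic solution, which has at most $d+1$ positive entries. Let $h_0$ be the largest power of $1/2$ not exceeding $\epsilon^2/(d+1)$. Round each $\mu_S$ down to a multiple of $h_0$, and let $\bar{\mathbf x}=\sum_S\mu_S\mathbf 1_S$. Then
$$
\bar{\mathbf x}\in[0,1]^n,\qquad \mathbf A\bar{\mathbf x}\le(1-\epsilon)\mathbf b,\qquad\|\mathbf W\bar{\mathbf x}-\mathbf W\mathbf x\|\le4\epsilon .
$$

Delete the items outside the support of $\bar{\mathbf x}$, and let $\omega_e$ be the norm of column $e$ of $\mathbf W$ divided by $\Omega$. The remaining items are covered by $d+1$ of the smaller packings, so their total weight is at most $1$. For the same reason, a row with more than $K$ remaining items has $b_r>K/(d+1)$. Its slack at $\bar{\mathbf x}$ is thus at least $\epsilon b_r\ge3/\eta$.

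*Step 2: rounding each colour.* Colour the remaining items by Theorem 3. We round the restriction $\mathbf y$ of $\bar{\mathbf x}$ to each colour separately, one binary digit at a time, in the manner of Lovász et al. (1986).

Let $h=h_0,2h_0,\dots,1/2$ in turn. At the start of the round, $\mathbf y\in\mathcal Q$ and all its entries are multiples of $h$. Let $O$ be the set of items with $y_e/h$ odd, and take a split of $O$ of cost at most $\eta$. By (S1), we may merge blocks until at most one has weight $\eta/2$ or less. Then $q\le3/\eta$.

For each block, find a $\{0,\pm1\}$ vector $\mathbf z_i$ with support $O_i$ and $\mathbf A\mathbf z_i\in\{0,\pm1\}^m$ (Ghouila-Houri 1962). One can take $\mathbf z_i=2\mathbf v-\mathbf 1_{O_i}$, where $\mathbf v$ is an extreme point of the nonempty integral polytope
$$
\{\mathbf 0\le\mathbf v\le\mathbf 1_{O_i}\mid\lfloor\mathbf A\mathbf 1_{O_i}/2\rfloor\le\mathbf A\mathbf v\le\lceil\mathbf A\mathbf 1_{O_i}/2\rceil\}.
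$$
Note that $(\mathbf A\mathbf z_i)_r=0$ when $|r\cap O_i|$ is even.

Next take an extreme point of $\{\boldsymbol\sigma\in[-1,1]^q\mid\sum_i\sigma_i\mathbf W\mathbf z_i=\mathbf 0\}$. At most $d$ of its entries differ from $\pm1$. Round these to a nearest sign, and update
$$
\mathbf y\leftarrow\mathbf y+h\Big(\sum_i\sigma_i\mathbf z_i-\mathbf 1_D\Big).
$$
All entries are now multiples of $2h$ in $[0,1]$, and $\mathbf W\mathbf y$ has moved by at most $h(d+1)\eta\Omega$.

The rows remain satisfied. By (3), the load of a short row $r$ rises by at most $h$, and it rises only if $|r\cap O|$ is odd. In that case the load was an odd multiple of $h$, and so was at most $b_r-h$. The load of any other row rises by at most $3h/\eta$. The values of $h$ sum to less than one, so the slack from Step 1 covers all rounds.

The final vectors $\mathbf y^1,\mathbf y^2$ are integral points of $\mathcal Q$. The total error in Step 2 is at most $2(d+1)\eta\Omega=\epsilon$. □

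## 3. Colouring a TU Matrix

This section proves Theorem 3. We keep its hypotheses and set
$$\tau=\eta^5/1600,\qquad\text{so that}\qquad K\delta\le\tau\quad\text{and}\quad2\delta/\tau\le\eta/2 .$$
Vectors, spans $\langle\cdot\rangle$ and ranks in this section are over $GF(2)$. All constructions take polynomial time.

### 3.1. A Graphic or Cographic Core

Let $E=N\cup R$, and give the rows weight zero. Each $e\in E$ indexes a column $\mathbf m_e\in GF(2)^R$ of $[\mathbf A\ \mathbf I]$. These columns form a regular matroid because $\mathbf A$ is TU.

Let $P$ be a set of distinct nonzero binary vectors. For $c\in\{0,1,2\}$, a *separation of width $c$* is a partition $(X,Y)$ of $P$ with $\dim(\langle X\rangle\cap\langle Y\rangle)\le c$ and $|X|,|Y|\ge2^c$. In matroid terms, these are the 1-separations, the 2-separations, and the 3-separations with at least four elements on each side. We use three known facts about a set $P$ whose matroid is regular.

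- **(M1)** If $P$ has no such separation, it is graphic, cographic, or the ten-element matroid $R_{10}$ (Seymour 1980; Oxley 2011, Chapter 13).
- **(M2)** If $(X,Y)$ is a separation of the smallest possible width, then $Y$ together with the nonzero vectors of $\langle X\rangle\cap\langle Y\rangle$ is regular. Up to parallel elements, this set is a summand of the corresponding 1-, 2- or 3-sum, and it is isomorphic to a minor of $P$ (Seymour 1980; Oxley 2011, Sections 8.3 and 9.3).
- **(M3)** In polynomial time one can find a separation of smallest width if there is one, and a representing graph if $P$ is graphic or cographic (Schrijver 1986, Chapter 20).

The next definition is a variant of the star decomposition of Aprile and Fiorini (2022); see also Dinitz and Kortsarz (2014). A *core* consists of

- a regular set $P\subseteq GF(2)^R\setminus\{\mathbf 0\}$, whose span we call $U$,
- a partition of $E$ into *parts* $E_j$, and
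- for each part, a subspace $L_j$ of dimension at most two whose nonzero vectors lie in $P$,

such that
$$
\mathbf z_j\in\langle E_j\rangle\text{ for all }j\ \text{ and }\ \sum_j\mathbf z_j\in U\quad\Longrightarrow\quad\mathbf z_j\in L_j\text{ for all }j. \tag{4}
$$
In the *trivial core*, $P$ is the set of distinct nonzero $\mathbf m_e$, the parts are the singletons, and the subspace of $\{e\}$ is $\langle\mathbf m_e\rangle$.

**LEMMA 2.** *One can find either*

*(i) a partition $(E',E'')$ of $E$ with $\dim(\langle E'\rangle\cap\langle E''\rangle)\le2$ and $\omega(E'),\omega(E'')>\tau$, or*

*(ii) a core in which $P$ has no separation, the $L_j$ are distinct, and every part has weight at most $3\tau$.*

**PROOF.** Start from the trivial core, whose parts have weight at most $\tau$. Suppose $P$ has a separation. Take one of smallest width, $(X,Y)$, and let $\Lambda=\langle X\rangle\cap\langle Y\rangle$.

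Each $L_j$ lies in $\langle X\rangle$ or in $\langle Y\rangle$, because if it has three nonzero vectors then two are on the same side. Assign each part to a side whose span contains $L_j$, and let $E_X,E_Y$ be the two unions of parts. By (4), $\langle E_X\rangle\cap\langle E_Y\rangle\subseteq\Lambda$. If both unions weigh more than $\tau$, we have (i).

Otherwise, say $\omega(E_X)\le\tau$. Replace $P$ by $Y\cup(\Lambda\setminus\{\mathbf 0\})$, which is regular by (M2), and make $E_X$ a single part with subspace $\Lambda$. The other subspaces still have their nonzero vectors in $P$, since $X\cap\langle Y\rangle\subseteq\Lambda$.

To check (4) for the new core, take vectors from the new parts whose sum lies in $\langle Y\rangle$. Write the vector $\mathbf z\in\langle E_X\rangle$ as a sum over the old parts. By the old (4), every term lies in its $L_j$. Hence $\mathbf z\in\langle X\rangle$. The other terms and the total lie in $\langle Y\rangle$, so $\mathbf z\in\Lambda$.

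Since $|X|\ge2^c$, we have $\dim\langle X\rangle>c$, so this step lowers $\dim U$. We repeat it until $P$ has no separation.

Finally, group the parts that have the same subspace. If a group weighs more than $3\tau$, let $E'$ be a union of some of its parts with weight in $(\tau,2\tau]$. By (4), this gives (i). Otherwise merge each group into one part. This preserves (4) and gives (ii). □

Given a core, let $B_j$ be the space of vectors in $U$ supported on the rows in $E_j$. For an item $e\in E_j$, let $\mathbf u_e$ be $\mathbf m_e$ with its entries in the rows of $E_j$ set to zero. We call an item *foreign* to a row if they lie in different parts. By definition,
$$
(\mathbf u_e)_r=1\iff e\in r\text{ and }e\text{ is foreign to }r. \tag{5}
$$

**LEMMA 3.** *We have $B_j\subseteq L_j$, $U=\bigoplus_jB_j$, and $\mathbf u_e\in L_j$ for every item $e\in E_j$.*

**PROOF.** A vector of $U$ is the sum of its restrictions to the rows of the parts. By (4), the $j$th restriction lies in $L_j\subseteq U$. This proves the first two claims. For the third, $\mathbf u_e\in\langle E_j\rangle$, and adding to it the restrictions of $\mathbf m_e$ to the other parts gives $\mathbf 0$. Now apply (4). □

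### 3.2. The Graphic Case

Here one colour suffices. We cut cycles into light arcs, an idea used for budgeted matchings by Berger et al. (2011), Chekuri et al. (2011) and Grandoni et al. (2014). The added difficulty is that a single cut can disturb arbitrarily many rows.

**LEMMA 4.** *Suppose a core has $P$ graphic and all parts of weight at most $3\tau$. Then every $O\subseteq N$ has a split of cost at most $\eta^2/2$.*

**PROOF.** *Step 1: a tree.* Represent $P$ by a connected graph on a vertex set $V$. This identifies $U$ with the space of even subsets of $V$. Each $L_j$, and each $B_j$, consists of the even subsets of a set of at most three vertices.

Build a graph $T$ as follows. If $\dim B_j=1$, join the two vertices of $B_j$ by an edge. If $\dim B_j=2$, join its three vertices to a new vertex. Part $j$ *owns* these edges. Since $U=\bigoplus_jB_j$, the graph $T$ is a tree containing $V$.

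Let $r$ be a row in $E_j$. The functional $\mathbf u\mapsto u_r$ vanishes on $B_i$ for all $i\ne j$. For an edge owned by $j$, the parity of $\mathbf u$ on one side of that edge is a functional with the same property. These parities give all nonzero functionals on $B_j$. So either coordinate $r$ vanishes on $U$, or there is an edge $t_r$ owned by $j$ with the following property: a pair of vertices of $V$ has coordinate $r$ equal to one exactly when its path in $T$ uses $t_r$. Call an edge *short* if it is $t_r$ for a short row $r$.

The *footprint* of an item $e$ consists of the edges owned by its part and, if $\mathbf u_e\ne\mathbf 0$, the path of the pair $\mathbf u_e$. A nonempty footprint is connected, because any two pairs among three vertices intersect.

By (5), every item of $r$ has $t_r$ in its footprint. Any other item with $t_r$ in its footprint lies in the part of $r$. Hence the items whose footprints contain a given short edge weigh at most
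$$K\delta+3\tau\le\kappa:=4\tau .$$

*Step 2: cutting the tree.* Place the weight of each item at one vertex of its footprint, if the footprint is nonempty. Let $\theta=\eta^3/100$, and start with $Z=\emptyset$. While some short edge divides its component of $T-Z$ into two sides that both weigh more than $\theta$, add it to $Z$. At the end, $|Z|\le1/\theta$.

Let $D_1$ be the set of items of $O$ whose footprints contain an edge of $Z$, and let $O'=O\setminus D_1$. Then $\omega(D_1)\le\kappa/\theta=\eta^2/4$.

We claim that, for any path in $T-Z$, the items of $O'$ whose footprints contain a short edge of the path weigh at most $2(\kappa+\theta)$. List the short edges of the path as $t_1,\dots,t_s$ from left to right. Each has a side of weight at most $\theta$ within the component. Let $t_a$ be the last one whose left side has this property, with $a=0$ if there is none. If an item of $O'$ has one of $t_1,\dots,t_a$ in its footprint, then the footprint contains $t_a$ or lies on its left side. Such items weigh at most $\kappa+\theta$. The right side of $t_{a+1}$ handles $t_{a+1},\dots,t_s$ in the same way. This proves the claim.

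*Step 3: the blocks.* Let $C$ consist of $O'$ and all rows that meet $O'$ in an odd number of items. Then $\sum_{e\in C}\mathbf m_e=\mathbf 0$. By (4), each
$$\mathbf z_j=\sum_{e\in C\cap E_j}\mathbf m_e$$
lies in $L_j$, so it is zero or a pair of vertices. These pairs sum to zero, so they form a multigraph with even degrees.

Decompose this multigraph into cycles. List the parts cycle by cycle, in order along each cycle, and put the parts with $\mathbf z_j=\mathbf 0$ last. Cut the list greedily into intervals $J_1,\dots,J_q$ so that the set $O_i$ of items of $O'$ in the parts of $J_i$ weighs at most $\eta$. As $3\tau\le\eta/2$, we have $q\le3/\eta$.

An interval contains at most two incomplete cycles, each as a path. Thus $\sum_{j\in J_i}\mathbf z_j$ is the sum of at most two *end pairs*, namely the pairs of ends of these paths. Each end pair is itself a sum of some of the $\mathbf z_j$.

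If $t_r\in Z$, then $r$ contains no item of $O'$, so $r\notin C$ and coordinate $r$ of every $\mathbf z_j$ is zero. Therefore the path in $T$ of each end pair avoids $Z$. Let $D_2$ be the set of items of $O'$ whose footprints contain a short edge of one of these at most $2q$ paths. By the claim,
$$\omega(D_2)\le4q(\kappa+\theta)\le24\theta/\eta\le\eta^2/4 .$$

Take $D=D_1\cup D_2$ and the blocks $O_i\setminus D_2$. Let $r$ be a short row. If some end pair has coordinate $r$ equal to one, then $r\cap O'\subseteq D_2$, so $r$ meets no block. Otherwise coordinate $r$ of $\sum_{j\in J_i}\mathbf z_j$ is zero for every $i$. This coordinate is the parity of $|r\cap O_i|$ unless $J_i$ contains the part of $r$. So $|r\cap O_i|$ is odd for at most one $i$, and (3) follows from (S2). □

### 3.3. The Cographic Case

This is the only place where the second colour is needed.

**LEMMA 5.** *Suppose a core is as in Lemma 2(ii), with $P$ cographic and $|P|>10$. Then the items can be coloured with two colours so that every monochromatic set has a split of cost at most $\eta^2/2$.*

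**PROOF.** We will discard items of total weight at most $\eta^2/2$ and call the others *live*. Each live item will get a colour and a *home*. The items with a given home will weigh at most $\eta$, and
$$
\text{in each short row, live items of the same colour have the same home.}\tag{6}
$$
This suffices. Colour the discarded items arbitrarily. Given a monochromatic set, put its discarded items in $D$ and group the rest by home. Each short row then meets at most one block.

*Step 1: a tree.* View $P$ as the edge set of a graph $G$ whose bonds are the circuits of $P$. Since $P$ has no separation, $G$ can be taken simple and 3-connected. If $\dim L_j=2$, the three nonzero vectors of $L_j$ form a bond.

This bond is the star of a vertex. Otherwise both of its sides have at least two vertices. As $G$ is simple with minimum degree at least three, each side then spans at least three edges. The edges within one side, together with one edge of the bond, share at most three vertices with the remaining edges. The connectivity function of a matroid is invariant under duality, so this is a separation of width two, a contradiction.

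Discard the items of the part with $L_j=\{\mathbf 0\}$, if there is one. Its rows contain no foreign items, so we may ignore it. Subdivide every edge of $G$ into three edges, each carrying the vector of the original edge. We give each remaining part a *site* $s_j$ and some edges that it *owns*.

- If $\dim L_j=2$, the site is the centre of the star, and the part owns the three edges at the site.
- If $\dim L_j=1$, the part owns the middle third of the corresponding edge, and the site is one end of that third.

The $L_j$ are distinct, so the sites are distinct and no edge has two owners. Each nonzero vector of $L_j$ is carried by exactly one edge owned by $j$.

For each $j$, choose owned edges that carry a basis of $B_j$. By Lemma 3, the chosen edges carry a basis of $U$. The other edges therefore form a spanning tree $T$ of the subdivided graph. The *terminals* of part $j$ are $s_j$ and the other ends of its chosen edges. There are $1+\dim B_j\le3$ of them.

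Let $r$ be a row in $E_j$. The edges whose vectors have coordinate $r$ equal to one form a cocycle of the matroid, that is, a subgraph with even degrees. Its edges outside $T$ are chosen edges of part $j$. So its edges in $T$ form a set $\Pi_r$ that is either empty or a path between two terminals of $j$.

If $e\in E_j$ and $\mathbf u_e\ne\mathbf 0$, we say that $e$ is *located* on the edge owned by $j$ that carries $\mathbf u_e$. This edge is incident with $s_j$. It belongs to $T$, because $\mathbf u_e\notin B_j$. By (5),
$$
e\text{ is located on an edge of }\Pi_r\iff e\in r\text{ and }e\text{ is foreign to }r. \tag{7}
$$

The vectors of $L_j$ that vanish on the rows of $E_j$ form a subspace that meets $B_j$ trivially. Hence a part with three terminals has no located items. In a part with two terminals, all located items lie on one edge.

*Step 2: regions.* Place the weight of each part at each of its terminals, for a total of at most $3$. Choose a nonempty set $S$ of at most $3/\eta$ vertices such that every component of $T-S$ weighs at most $\eta$. To do so, root $T$, repeatedly take a lowest vertex whose remaining subtree weighs more than $\eta$, and remove that subtree. If no vertex is taken, use any one vertex.

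The components of $T-S$ are the *regions*, and they will be the homes. The smallest subtree containing $S$ is the *skeleton*. A row is *crossing* if $\Pi_r$ is a path containing a vertex of $S$.

Discard the items of all parts whose sites lie in $S$. Next, divide the skeleton at its branch vertices and at $S$ into at most $2|S|$ paths, called segments. If the path of a crossing row shares an edge with a segment, their overlap contains an end of the segment. For each end of each segment, take a short crossing row with the longest overlap starting at that end, if there is one, and discard all its items. By (7), no live item is now located on a skeleton edge of the path of a short crossing row.

The total discarded weight is at most
$$3\tau+3\tau|S|+4|S|K\delta\le24\tau/\eta\le\eta^2/2 .$$

*Step 3: a bipartite graph.* A live item is *bound* if it is located on an edge outside the skeleton, and *free* otherwise. An edge is *occupied* if a bound item is located on it. It is a *top edge* if it is occupied and no other occupied edge lies between it and the skeleton.

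The *leg* of a vertex $w$ is the path from $w$ to the skeleton. If the leg contains an occupied edge, we call $w$ occupied and write $\operatorname{top}(w)$ for the unique top edge on the leg. By Step 2, the live foreign items of a short crossing row $r$ are exactly the bound items on the legs of the two ends of $\Pi_r$.

We record one observation.

> **(∗)** Suppose a crossing row $r\in E_j$ contains a bound item of $E_j$, located on an edge $t$. Then part $j$ has exactly two terminals, so $s_j$ is an end of $\Pi_r$. By (7), $t\notin\Pi_r$, so $t$ leads from $s_j$ away from the skeleton. Thus $t$ is a top edge exactly when $s_j$ is not occupied.

Define a graph $H$ whose nodes are the top edges. Each short crossing row $r$, with $\Pi_r$ having ends $w$ and $w'$, contributes as follows.

- **(H1)** If both ends are occupied, join $\operatorname{top}(w)$ and $\operatorname{top}(w')$.
- **(H2)** If $r\in E_j$ contains a bound item of $E_j$ located on a top edge $t$, and the end $w\ne s_j$ is occupied, join $t$ and $\operatorname{top}(w)$.

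Neither rule creates a loop. For each top edge, choose one bound item located on it as its representative. For each edge of $H$, choose one row that produces it as its witness. A top edge plays the role of $t$ in at most one edge of type (H2), since its owner determines $w$. If it does, choose its representative and the witness of that edge together, so that the witness contains the representative.

Each witness contains exactly the two representatives that it joins. A witness of type (H1) contains exactly two foreign representatives, and by (∗) none from its own part. For a witness of type (H2), $s_j$ is not occupied by (∗), so the only foreign representative is that of $\operatorname{top}(w)$. The only representative from its own part is that of $t$.

An odd cycle in $H$ would therefore give a square submatrix of $\mathbf A$ with real determinant $\pm2$. So $H$ is bipartite. Fix a proper two-colouring of $H$. Give each bound item the colour of the top edge on the path from its location to the skeleton, that location included. For an occupied vertex $w$, let $\operatorname{col}(w)$ be the colour of $\operatorname{top}(w)$.

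*Step 4: homes, and the colours of free items.* Consider a part $j$ with $s_j\notin S$. All its live items get the same home, by the following rules. Colours that the rules leave open are arbitrary.

- **(a)** All terminals lie in one region $Z$. The home is $Z$.
- **(b)** A region $Z$ contains all terminals except one, $w$, and there are at least two terminals. If there are exactly two, take $Z$ to be the region of $s_j$. The home is $Z$. If $w$ is occupied, the free items get the colour opposite to $\operatorname{col}(w)$.
- **(c)** There are three terminals, no two in the same region. All live items of the part are free. Give them a colour that equals $\operatorname{col}(w)$ for at most one occupied terminal $w$. The home is the region of that terminal, or the region of $s_j$ if there is none.

The home of a part always contains one of its terminals, so the items with a given home weigh at most $\eta$. The home of a live located item is the region of its site. In particular, the bound items on the leg of an occupied vertex $w$ all have colour $\operatorname{col}(w)$ and have the region of $w$ as their home.

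It remains to verify (6) for a short row $r\in E_j$. If $\Pi_r$ is empty, then $r$ contains only items of $E_j$, and the live ones share a home. If $\Pi_r$ is a path inside a region $Z$, then the live foreign items of $r$ have home $Z$. So do the live items of $E_j$, since $Z$ contains two terminals.

Now let $r$ be crossing. Its live foreign items satisfy (6) among themselves, because (H1) gives the two legs different colours when both are occupied. This settles the case $s_j\in S$. Otherwise, rule (a) cannot apply. Under rule (c), any leg that has the colour of the items of $E_j$ also has their home, so (6) holds.

Under rule (b), the ends of $\Pi_r$ are $w$ and some $w'\in Z$. All live items of $r$ have home $Z$, except those on the leg of $w$. If $w$ is not occupied, we are done. Otherwise we check that no live item of $r$ off that leg has colour $\operatorname{col}(w)$.

- For items on the leg of $w'$, this follows from (H1).
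- For free items of $E_j$, it is rule (b).
- For a bound item of $E_j$, we have $w'=s_j$ by (∗). If $s_j$ is occupied, the item has colour $\operatorname{col}(s_j)$ and (H1) applies. If not, the item lies on a top edge and (H2) applies.

This proves (6). □

### 3.4. Proof of Theorem 3

If $\mathbf A$ is a network matrix, the trivial core is graphic, and Lemma 4 gives the result with one colour.

In general, we divide $N$ recursively into *pieces*. A piece $Y$ of weight at most $\eta$ is final, and each of its subsets is a single block. For a heavier piece, apply Lemma 2 to the TU submatrix with columns $Y$ and all rows.

In outcome (ii), the piece is final. We must have $|P|>10$. Otherwise there are at most $1+10+\binom{10}{2}=56$ distinct subspaces $L_j$, and $\omega(Y)\le168\tau<\eta$. By (M1), Lemma 4 or Lemma 5 applies. It colours $Y$ so that every monochromatic subset has a split of cost at most $\eta^2/2$.

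In outcome (i), write $E'=Y'\cup R'$ and $E''=Y''\cup R''$, and continue with the pieces $Y'$ and $Y''$. Computing the dimensions of the two spans gives
$$
\operatorname{rank}\mathbf A[R'',Y']+\operatorname{rank}\mathbf A[R',Y'']=\dim(\langle E'\rangle\cap\langle E''\rangle)\le2 .
$$
Let $O\subseteq Y$. The sum of the columns of $\mathbf A[R'',Y']$ indexed by $O\cap Y'$ equals the sum of at most $\operatorname{rank}\mathbf A[R'',Y']$ of them. Removing those items leaves a set $O'$ that meets every row of $R''$ evenly. In the same way, we obtain $O''\subseteq O\cap Y''$ that meets every row of $R'$ evenly. At most two items were removed. By (S3) and (S2), splits of $O'$ and $O''$ give a split of $O$ at an extra cost of at most $2\delta$.

Both sides of a division weigh more than $\tau$, so there are at most $1/\tau$ divisions. At most $1/\eta$ final pieces weigh more than $\eta$. Every monochromatic set therefore has a split of cost at most
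$$\frac{2\delta}{\tau}+\frac1\eta\cdot\frac{\eta^2}{2}\le\eta.\qquad\square$$

## 4. Approximation under Additional Constraints

### 4.1. The Algorithm

By Lemma 1, it suffices to approximate (2). Theorem 2 needs small coefficients. We obtain them by guessing the most profitable items and then dropping items that are large for a residual budget, as in Kulik et al. (2013). Let $\epsilon\le1/4$, write $p(S)=\mathbf p^T\mathbf 1_S$, and set
$$\delta_0=\delta\big(d,\epsilon/(5d)\big),\qquad M=\lceil d/(\epsilon\delta_0)\rceil .$$

**Algorithm 1** Approximation for (2)

For each feasible set $S$ with $|S|\le M$:

1. Record $S$ as a candidate, and put $\gamma_j'=\gamma_j-\boldsymbol\beta_j^T\mathbf 1_S$.
2. Keep the items $e\notin S$ with $p_e\le p(S)/M$ and $\beta_{je}\le\delta_0\gamma_j'$ for all $j$.
3. On these items, solve the LP relaxation with right-hand sides $\mathbf b-\mathbf A\mathbf 1_S$ and $\gamma_j'$. Let $\mathbf x$ be optimal, with value $v$. If $v\le\epsilon p(S)$, go to the next $S$.
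4. Let $\mathbf W$ have the rows $\mathbf p^T/(dv)$ and $\boldsymbol\beta_j^T/(d\gamma_j')$, using a zero row when $\gamma_j'=0$.
5. Apply Theorem 2 to $(1-\epsilon)\mathbf x$ in the residual polytope, with accuracy parameter $\epsilon/(5d)$. Record $\mathbf 1_S+\mathbf y^1$ and $\mathbf 1_S+\mathbf y^2$ as candidates.

Return the most profitable candidate.

**PROOF OF THEOREM 1(a) AND (b).** In Step 4, every kept item has $p_e\le v/(\epsilon M)\le\delta_0v$. So the columns of $\mathbf W$ have norm at most $\delta_0$. Also $\|\mathbf W\mathbf x\|\le1$. Theorem 2 therefore applies and gives an error of at most $\epsilon/d$. Hence
$$
\boldsymbol\beta_j^T(\mathbf y^1+\mathbf y^2)\le\gamma_j'\quad\text{for all }j,\qquad\mathbf p^T(\mathbf y^1+\mathbf y^2)\ge(1-2\epsilon)v .
$$
(If $\gamma_j'=0$, the kept items have $\beta_{je}=0$.) All candidates are thus feasible. One of the two from Step 5 has profit at least $p(S)+\rho(1-2\epsilon)v$, where $\rho=1/2$. For a network matrix we can take $\rho=1$, since its column submatrices are network matrices.

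Let $S^*$ be optimal for (2). If $|S^*|\le M$, it is a candidate. Otherwise let $S$ consist of its $M$ most profitable items. Each budget excludes at most $1/\delta_0$ items of $S^*\setminus S$ in Step 2. The excluded items have total profit at most $d\,p(S)/(\delta_0M)\le\epsilon p(S)$. Hence
$$p(S)+v\ge(1-\epsilon)p(S^*).$$

If $v\le\epsilon p(S)$, then $p(S)\ge(1-2\epsilon)p(S^*)$. Otherwise Step 5 gives profit at least
$$\rho(1-2\epsilon)\big(p(S)+v\big)\ge\rho(1-3\epsilon)p(S^*).$$
There are $n^{O(M)}$ iterations, and $M$ is polynomial in $d/\epsilon$. Lemma 1 and a rescaling of $\epsilon$ complete the proof. □

### 4.2. Polytopes with Small $d(\mathcal Q)$

This argument follows Avadhanula et al. (2016) for one budget and Grandoni et al. (2014) for matroids.

**PROOF OF THEOREM 1(c).** Put $M'=\lceil d\ell/\epsilon\rceil$. Enumeration finds an optimum of (2) if one has at most $M'$ items. Otherwise, guess the set $S$ of the $M'$ most profitable items of an optimum. Fix them to one, and fix to zero every other item of profit above $p(S)/M'$. This defines a face of $\mathcal Q$.

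An optimal extreme point of the relaxation over this face lies in a face of $\mathcal Q$ of dimension less than $d$. The affine hull of the latter face is spanned by fewer than $d$ edges at one of its vertices. So at most $d\ell$ coordinates of the point are fractional. Rounding them down preserves feasibility and loses at most $d\ell\,p(S)/M'\le\epsilon p(S)$. Now apply Lemma 1. □

### 4.3. Optimality of the Factor 1/2

The lower bound is a short consequence of known results.

**PROPOSITION 1.** *Assume SSEH and P ≠ NP. For fixed $g\ge1$ and $k\ge0$ with $g+k\ge2$, and fixed $\epsilon>0$, problem (1) has no polynomial time $(1/2+\epsilon)$-approximation.*

**PROOF.** Let $\mathbf A$ be the edge-vertex incidence matrix of a bipartite graph, and let $\mathbf b$ be all ones. For $k\ge1$, problem (1) includes maximum weight independent set in bipartite graphs with one budget. Doron-Arad and Shachnai (2023, Theorem 1.1) prove the claimed bound for that problem.

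For $g\ge2$, we use a result of Manurangsi (2018), in the form stated by Doron-Arad and Shachnai (2023, Lemma 3.1). Under SSEH, for every $\zeta>0$, it is NP-hard to distinguish two cases for a bipartite graph with sides $V_1,V_2$ of size $s$. In the first, there is a biclique with $(1/2-\zeta)s$ vertices on each side. In the second, there is no biclique with $\zeta s$ vertices on each side.

Take $\mathbf A$ from the bipartite complement, so that the feasible sets are the bicliques, and let
$$
f(\mathbf 1_S)=\sum_{i=1}^2\frac{|S\cap V_i|}{\sqrt\zeta\,s+|S\cap V_i|},
$$
with $\sqrt\zeta$ rational. In the first case $f^*\ge(1-2\zeta)/(1/2-\zeta+\sqrt\zeta)$. In the second, $f^*\le1+\sqrt\zeta$. The ratio of these bounds tends to $2$ as $\zeta\to0$. □

## 5. Applications: Assortment Optimization over Mixtures of MNL

Suppose there are $g$ customer classes. Class $i$ has probability $\pi_i$, no-purchase weight $v_{i0}>0$ and preference weights $v_{ie}\ge0$. Product $e$ earns $r_e\ge0$. The expected revenue of an assortment $\mathbf x$ is
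$$
\sum_{i=1}^g\pi_i\,\frac{\sum_er_ev_{ie}x_e}{v_{i0}+\sum_ev_{ie}x_e},
$$
which has the form of the objective in (1).

### 5.1. General TU Packing Constraints

For fixed $g$, Theorem 1(a) gives a $(1/2-\epsilon)$-approximation under any TU packing system and any fixed number of capacity constraints. One example is a retailer with two suppliers, where certain pairs of products from different suppliers may not be offered together. Up to a scaling of the objective, the second instance in the proof of Proposition 1 is of this kind, with two equally likely classes and unit revenues. Under the assumptions of that proposition, the factor is therefore optimal here even without capacity constraints.

### 5.2. Network Constraints

Suppose each product uses one unit of capacity on every arc of a directed path in an oriented tree. Examples are itineraries on a tree-shaped transport network, and promotions that occupy a slot for consecutive periods. Then $\mathbf A$ is a network matrix. Theorem 1(b) gives a PTAS for any fixed numbers of classes and additional budgets, although $d(\mathcal Q)$ can be as large as $n$.

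The joint assortment and display problem of Avadhanula et al. (2016) is the case in which the tree is a star. The exponent of their running time grows with the number of display segments, while that of Theorem 1(b) does not. For this special case, a randomized PTAS also follows from Lemma 1 and the matroid intersection result of Chekuri et al. (2011).

## References

M. Aprile and S. Fiorini. 2022. Regular matroids have polynomial extension complexity. *Mathematics of Operations Research*.

M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge and Y. Yuditsky. 2025. Integer programs with nearly totally unimodular matrices: the cographic case. *Proceedings of SODA*.

V. Avadhanula, J. Bhandari, V. Goyal and A. Zeevi. 2016. On the tightness of an LP relaxation for rational optimization and its applications. *Operations Research Letters*.

A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer. 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*.

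C. Chekuri, J. Vondrák and R. Zenklusen. 2011. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proceedings of SODA*.

A. Désir, V. Goyal and J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research*.

M. Dinitz and G. Kortsarz. 2014. Matroid secretary for regular and decomposable matroids. *SIAM Journal on Computing*.

I. Doron-Arad and H. Shachnai. 2023. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592.

A. Ghouila-Houri. 1962. Caractérisation des matrices totalement unimodulaires. *Comptes Rendus de l'Académie des Sciences*.

F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. 2014. New approaches to multi-objective optimization. *Mathematical Programming*.

S. Hashizume, M. Fukushima, N. Katoh and T. Ibaraki. 1987. Approximation algorithms for combinatorial fractional programming problems. *Mathematical Programming*.

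A. Kulik, H. Shachnai and T. Tamir. 2013. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*.

A. Kulik, H. Shachnai and G. Tamir. 2021. On Lagrangian relaxation for constrained maximization and reoptimization problems. *Discrete Applied Mathematics*. See also arXiv:1512.06736, Appendix A.

L. Lovász, J. Spencer and K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*.

P. Manurangsi. 2018. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. *Algorithms*.

N. Megiddo. 1979. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*.

J. Oxley. 2011. *Matroid Theory*, second edition. Oxford University Press.

A. Schrijver. 1986. *Theory of Linear and Integer Programming*. Wiley.

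P. D. Seymour. 1980. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*.
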